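# The Limits of Deterministic Warm Starts for a Class of Large-Scale Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Burer solve linear programs with penalized constraint violations by smoothing, and they change a bound $\theta$ on the cost during the run instead of restarting. We ask how many matrix-vector products such reuse can save when a parameter change alters the problem. Suppose that the data are normalized, the penalty is at most $L$, and solutions of relative accuracy $\delta$ are required for $K$ values of the penalty or of $\theta$. For $L\ge64$ and sufficiently small $\delta\le K^{-6}L^{-2}$, we prove that every deterministic algorithm needs $\Omega\big(K(L/\delta)^{2/3}/\log^8(L/\delta)\big)$ products in the worst case. The hard instances have polynomially many columns and quasi-polynomially many rows. Restarting a suitable deterministic method $K$ times attains this bound up to logarithmic factors. Determinism is essential: for matrices with entries in $[-1,1]$, which include the hard instances, a randomized method needs only $\tilde O((KL/\delta)^{2/3})$ products in the same range. Our bounds count products only.

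**Keywords:** linear programming, oracle complexity, warm start, direct-sum theorem, parameter tuning

## 1 Introduction

We consider the linear programming (LP) problem

$$
\min_{\alpha,\xi\ge0}\ \{c^T\alpha+w^T\xi:\ A\alpha-b\le\xi\}, \tag{P}
$$

where $A\in\Re^{m\times n}$, $w\ge0$, and, throughout this paper, $c>0$. After eliminating $\xi$, scaling the rows and columns, and imposing a budget $\theta\in(0,\infty]$ on the cost, the problem becomes

$$
\min\Big\{p_C(\alpha):=e^T\alpha+\frac Cm\,e^T(A\alpha-b)^+\ :\ \alpha\ge0,\ e^T\alpha\le\theta\Big\}. \tag{NS}
$$

Here $e$ is the all-ones vector, every column of $A$ has root mean square at most $1$, and $C\in[1,L]$ is the penalty.

Chen and Burer (2011) apply the excessive gap technique of Nesterov (2005) to (NS). Let $\theta^*$ be the optimal value without a budget. With the best valid bound, $\theta=\theta^*$, their estimate for relative accuracy $\delta$ is $O(L\sqrt{\log(n+1)}/\delta)$ products with $A$ and $A^T$. Their main device is to lower $\theta$ toward $\theta^*$ without restarting. They also note that applications require several values of $C$.

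As long as $\theta\ge\theta^*$, lowering $\theta$ leaves the optimal set unchanged. It is natural to seek a similar saving when $\theta$ falls below $\theta^*$ or when $C$ varies. We show that, at high accuracy, no deterministic method achieves a substantial saving in the worst case.

Our main result, Theorem 3.5.1, concerns $K$ prescribed values of $C$ or of $\theta$, with $L\ge64$ and small $\delta\le K^{-6}L^{-2}$. It states that a deterministic algorithm needs $\tilde\Omega(K(L/\delta)^{2/3})$ products, even if it works on all $K$ problems at once and has unlimited memory. The hard matrices have entries in $[-1,1]$ and quasi-polynomially many rows.

Two upper bounds complete the picture. Theorem 4.2.1 solves one problem deterministically with $\tilde O((L/\delta)^{2/3})$ products, so restarting is optimal up to logarithms. Theorem 5.0.1 solves all $K$ problems with $\tilde O(K+(KL/\delta)^{2/3})$ products by randomization, provided the entries lie in $[-1,1]$. Thus the two kinds of algorithm are separated by a factor $K^{1/3}$, up to logarithms. For fixed $L$ and $K$ of order $\delta^{-1/6}$, the deterministic complexity is $\tilde\Theta(\delta^{-5/6})$, while the randomized complexity is $\tilde O(\delta^{-7/9})$.

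The closest earlier work treats a single matrix game. Karmarkar et al. (2026) solve ball-simplex and simplex-simplex games to accuracy $\epsilon$ with $\tilde O(\epsilon^{-2/3})$ products. Kornowski and Shamir (2024) prove a matching deterministic lower bound, and Wu and Fang (2026) extend it to randomized algorithms. Randomization therefore does not change the exponent for one such game. Our Theorem 4.2.1 carries this exponent over to (NS), and Theorem 5.0.1 builds on the sample reuse of Jin et al. (2025).

Lower bounds for regularization paths have mostly counted breakpoints or approximate solutions (Gärtner et al., 2009; Mairal and Yu, 2012; Giesen et al., 2012; Ndiaye et al., 2018). Such counts leave open whether each new solution is cheap once the earlier ones are known. We are not aware of a published lower bound for (P) in which the number of solutions multiplies the cost of one.

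Section 2 fixes the model. Section 3 proves the lower bound. Sections 4 and 5 give the deterministic and randomized upper bounds.

## 2 The Oracle Model

### 2.1 Notation and terminology

For vectors indexed by rows, $\operatorname{av}(u)$ is the average entry, $\langle u,y\rangle$ is the average of $u_ry_r$, and $\|u\|=\langle u,u\rangle^{1/2}$. The norms $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the usual unnormalized ones, and $\mathbf 1_R$ is the indicator of $R$. We write $\triangle$ for the standard simplex in $\Re^{n+1}$ and $\mathrm{KL}$ for relative entropy. A tilde hides powers of logarithms of $n$, $K$ and $L/\delta$. Auxiliary symbols are local to each section.

A *$\delta$-solution* of (NS) is a feasible point whose value is at most $1+\delta$ times the optimal value. An algorithm is given $m,n,b,L,\delta$ and a list of $K$ pairs $(C,\theta)$, and it must return a $\delta$-solution for each pair. It learns about $A$ only through *products*: right queries $x\mapsto Ax$ and left queries $u\mapsto A^Tu$. The queries are arbitrary real vectors, chosen adaptively, and the answers are exact. All other computation is free.

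### 2.2 Two standard tools

The first tool is the vertex argument familiar from Beck and Fiala (1981).

**Lemma 2.2.1.** *Any $J$ homogeneous linear equations in $N$ unknowns have a solution in $[-1,1]^N$ with at least $N-J$ entries equal to $\pm1$.*

*Proof.* Take a vertex of the polytope of solutions in $[-1,1]^N$. □

The second is the matrix Khintchine inequality.

**Lemma 2.2.2** (Buchholz (2001); see also Mackey et al. (2014))**.** *For symmetric matrices $X_j$, independent uniform signs $\chi_j$, and an integer $d\ge1$,*

$$
\mathbb E\operatorname{tr}\Big(\sum_j\chi_jX_j\Big)^{2d}\le(2d)^d\operatorname{tr}\Big(\sum_jX_j^2\Big)^d .
$$

The left side involves a polynomial of degree $2d$ in the signs, so $2d$-wise independence suffices.

## 3 Constructing the Hard Instances

We split the columns into $K$ blocks, one for each parameter value. Each block hides a chain of $T$ rank-one terms, as in Nemirovsky (1992) and Kornowski and Shamir (2024). Independent chains alone would not be hard, because an algorithm could follow all of them at once by adding its queries together.

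We prevent this by using the one-sided penalty in (P). For each block, half of the constraints have slack. The entries of the block in those rows can be chosen to cancel the information in a query. The chain advances only when cancellation is impossible, and the central step is to show that this happens only polylogarithmically often per query.

### 3.1 Specifications

Fix positive integers $K,T,\ell$ with $KT\le2^\ell$, where $\ell$ exceeds a sufficiently large absolute constant. Set

$$
d=11\ell,\qquad H=1000\,\ell^{3/2},\qquad g=10^4\ell^2,\qquad \kappa=c_0\ell^3,\qquad \Pi=2^{2d\ell},
$$

where $c_0$ is a sufficiently large absolute constant. We construct a matrix $Y=[Y_1,\dots,Y_K]$ with $m_0=8\Pi^2$ rows and $n_0=2^{\ell+3}$ columns per block.

Divide the rows into $\Pi$ equal *cells*. Give each cell a pattern $\chi\in\{\pm1\}^K$ so that the pattern of a random cell has uniform, $2d$-wise independent entries. To do so, evaluate each polynomial of degree less than $2d$ over the field of size $2^\ell$ at $K$ distinct points, and keep one bit of each value (Joffe, 1974). Let $R_j$ be the union of the cells with $\chi_j=1$. It contains half of the rows, and these will be the tight rows for block $j$.

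The permitted corrections for block $j$ form the symmetric compact convex set

$$
\mathcal P_j=\{\pi\in\Re^{m_0}:\ \|\pi\|_\infty\le H,\ \operatorname{av}(|\pi|\mathbf 1_{R_j})\le2^{-4\ell}H\}.
$$

We control their accumulation with the potential

$$
\Phi(S)=\ln\sum_r\cosh(\beta S_r),\qquad \beta=H^{-1}\sqrt{2\ln(2m_0)/T}.
$$

### 3.2 The adversary

Fix a deterministic algorithm that makes at most $KT/g$ products with $Y$. It then outputs $K$ pairs $(x,s)$, each with $x=(x_1,\dots,x_K)\in\Re^{Kn_0}$ and $s\in\Re^K$.

The adversary keeps a subspace $U\subseteq\Re^{m_0}$ containing all left queries so far. For each block it keeps a level $t_j$, vectors $z_{j,0},\dots,z_{j,t_j}$, an accumulated correction $S_j$, and the current matrix

$$
Y_j=\sum_{t=1}^{t_j}y_{j,t}v_{j,t}^T .
$$

It also records vectors $u_{j,t}$, called *witnesses*. The *truncation* $\bar u_{j,t}$ is obtained by replacing with zero all entries of absolute value greater than $2^{9\ell}$.

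A *fresh vector* for block $j$ is a vector $z\in[-1,1]^{m_0}$ that is supported on $R_j$, satisfies $\|z\|^2\ge1/4$, and is orthogonal to:

- **(F1)** the current space $U$;
- **(F2)** all vectors $y_{l,t}$ and truncated witnesses created so far;
- **(F3)** the restriction to any one cell of any entrywise product of fewer than $2d$ distinct earlier fresh vectors, including the empty product.

We write $\hat z=z/\|z\|^2$.

Initially $U=\{0\}$, every block is *open*, $t_j=0$, $S_j=0$, and $z_{1,0},\dots,z_{K,0}$ are fresh vectors fixed in advance. Each open block satisfies the invariant

$$
(z_{j,t_j}+\mathcal P_j)\cap U^\perp\ne\emptyset. \tag{1}
$$

In the following routine, $U_{\rm old}\subseteq U$ is a space for which (1) held.

**Algorithm 1** ADVANCE($j$)

1. Set $t=t_j+1$. Choose $\pi_{j,t}\in\mathcal P_j$ with $z_{j,t-1}+\pi_{j,t}\perp U_{\rm old}$.
2. If $t=T$ or the algorithm has stopped, set $z_{j,t}=\pi'_{j,t}=0$ and *close* the block. Otherwise choose a fresh $z_{j,t}$, and let $\pi'_{j,t}$ minimize $\Phi(S_j+\pi_{j,t}+\pi')$ over $\pi'\in\mathcal P_j\cap U^\perp$.
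3. Set $y_{j,t}=z_{j,t-1}-z_{j,t}+\pi_{j,t}+\pi'_{j,t}$.
4. Choose $v\in[-1,1]^{n_0}$ with $\|v\|_2^2\ge n_0/2$, orthogonal to $v_{j,1},\dots,v_{j,t-1}$ and to block $j$ of every right query so far. If the algorithm has stopped, also make $v$ orthogonal to the block $x_j$ of its $j$th output. Set $v_{j,t}=\pm v$ with a new uniform random sign.
5. Add $\pi_{j,t}+\pi'_{j,t}$ to $S_j$, and set $t_j=t$.

A right query is answered with the current $Y$. A left query is processed as follows.

**Algorithm 2** RESPOND($u$)

1. Set $E=\{u\}$.
2. While $E\neq\emptyset$, perform a *round*:
   - Set $U_{\rm old}=U$, and then replace $U$ by $U+\operatorname{span}E$.
   - For each open block $j$ that now violates (1), record a witness $u_{j,t_j}\in U$ such that
   $$
   \langle u_{j,t_j},z_{j,t_j}\rangle=1>\max_{\pi\in\mathcal P_j}\langle u_{j,t_j},\pi\rangle, \tag{2}
   $$
   and call ADVANCE($j$).
   - Replace $E$ by the set of sums $\hat z_{j,t_j-g}+\dots+\hat z_{j,t_j-1}$, one for each block that has just advanced to a level divisible by $g$.
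3. Return $Y^Tu$.

When the algorithm stops, the adversary sets $U_{\rm old}=U$ and calls ADVANCE on every open block.

**Lemma 3.2.1.** *All these choices are possible, and every answer agrees with the final matrix $Y$. Moreover, $\dim U\le2KT/g$.*

*Proof.* There are at most $KT$ advances. Hence at most $KT/g$ sums are added to $U$, which gives the dimension bound and shows that each loop ends.

At most $KT$ fresh vectors are created. Conditions (F1)–(F3) thus impose at most $\dim U+2KT+\Pi^2\le m_0/4$ equations on the $m_0/2$ entries in $R_j$, and Lemma 2.2.1 supplies a fresh vector. The same lemma supplies $v$, which is subject to at most $n_0/2$ equations.

If (1) fails, strict separation of $z_{j,t_j}+\mathcal P_j$ from $U^\perp$ gives (2), because $\mathcal P_j$ is symmetric. An advance either closes the block or restores (1) by (F1).

Each new $y_{j,t}$ is orthogonal to $U_{\rm old}$, and each new $v_{j,t}$ is orthogonal to the earlier right queries. The new term therefore changes no earlier answer. □

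Fresh vectors behave like independent signs in the following sense.

**Lemma 3.2.2.** *Distinct fresh vectors $z_1,\dots,z_N$ are orthogonal. For every $a\in\Re^N$ and every cell, the fraction of rows of that cell on which $|\sum_ia_iz_i|>2\sqrt d\,\|a\|_2$ is at most $2^{-d}$.*

*Proof.* By (F3), every nonconstant multilinear monomial of degree at most $2d$ in the $z_i$ averages to zero on each cell. In particular, the vectors are orthogonal.

For $\xi\in[-1,1]^N$, let $Z(\xi)=\mathbb E(\sum_ia_i\sigma_i)^{2d}$, where the $\sigma_i$ are independent signs with means $\xi_i$. Then $Z$ is multilinear of degree at most $2d$, and $Z(\xi)\ge(a^T\xi)^{2d}$ by Jensen's inequality. The cell average of $(\sum_ia_iz_i)^{2d}$ is therefore at most $Z(0)\le(2d)^d\|a\|_2^{2d}$. Apply Markov's inequality. □

### 3.3 Counting the advances

We first show that a vector in a low-dimensional space is largely determined by a random half of its blocks. The proof is a block version of the leverage reweighting of Cohen et al. (2015). For $f=(f_1,\dots,f_K)$, let $f^\chi$ be obtained by setting to zero the blocks with $\chi_j=1$.

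**Lemma 3.3.1.** *Let $\mathcal F$ be a $D$-dimensional subspace of $\Re^M$, whose coordinates are split into $K$ blocks. There is a block-diagonal orthogonal projector $Q$ with $\operatorname{rank}(I-Q)\le16dD$ such that, for all but a fraction $D2^{-d}$ of the cells,*

$$
\|Qf\|_2\le2\|f^\chi\|_2\qquad\text{for all }f\in\mathcal F. \tag{3}
$$

*Proof.* Let the columns of $F$ be an orthonormal basis of $\mathcal F$, and let $F_j$ be its row blocks. Put $\tau=1/(16d)$ and fix $\gamma>0$. Minimize

$$
\ln\det(F^TWF+\gamma I)-\tau\ln\det W
$$

over block-diagonal $W$ with $0\prec W\preceq I$. A minimizer exists, since the objective tends to infinity as $W$ becomes singular. At the minimizer, write

$$
N=F^TWF+\gamma I,\qquad B_j=W_j^{1/2}F_jN^{-1/2}.
$$

For a unit vector $h$, replace $W_j$ by $W_j^{1/2}(I+shh^T)W_j^{1/2}$. The derivative of the objective at $s=0$ is $\|B_j^Th\|_2^2-\tau$. Small negative $s$ is always feasible, so $B_jB_j^T\preceq\tau I$. If $h$ is an eigenvector of $W_j$ with eigenvalue less than $1$, small positive $s$ is also feasible, so $\|B_j^Th\|_2^2=\tau$.

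Since $\sum_jB_j^TB_j\preceq I_D$, at most $D/\tau$ eigenvalues of $W$ are less than $1$. Let $Q$ project onto $\ker(I-W)$. It satisfies the rank bound, and $Q\preceq W$.

The matrices $X_j=B_j^TB_j$ satisfy $\sum_jX_j^2\preceq\tau I$. By Lemma 2.2.2 and Markov's inequality, the spectral norm of $\sum_j\chi_jX_j$ exceeds $1/2$ on at most a fraction $D(8d\tau)^d=D2^{-d}$ of the cells. On every other cell, all $f\in\mathcal F$ satisfy

$$
f^TWf-2(f^\chi)^TWf^\chi=\sum_j\chi_jf_j^TW_jf_j\le\tfrac12\big(f^TWf+\gamma\|f\|_2^2\big).
$$

Hence $\|Qf\|_2^2\le4\|f^\chi\|_2^2+\gamma\|f\|_2^2$. Let $\gamma\to0$ along a sequence on which the exceptional cells are fixed and $Q$ converges. □

**Proposition 3.3.1.** *For every outcome of the random signs, at most $KT/2$ witnesses are recorded. Consequently, some block is open when the algorithm stops.*

*Proof.* Let $M\le KT$ be the number of witnesses, and assume $M>0$. Index them by $w=(j,t)$. For each row $r$, form the vectors

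$$
f(r)=(u_w(r))_w,\qquad \bar f(r)=(\bar u_w(r))_w,\qquad z(r)=(z_w(r))_w
$$

in $\Re^M$, with blocks indexed by $j$. All witnesses lie in $U$, so the span $\mathcal F$ of the $f(r)$ has dimension $D\le2KT/g$. Take $Q$ from Lemma 3.3.1.

*Size of the witnesses.* Substituting $\pi=2^{-4\ell}H\operatorname{sign}(u_w)$ in (2) gives $\operatorname{av}|u_w|\le2^{4\ell}$. By Markov's inequality, the set $B$ of rows on which some witness exceeds $2^{9\ell}$ in absolute value contains at most a fraction $2^{-4\ell}$ of the rows. We may therefore substitute $\pi=H\operatorname{sign}(u_w)\mathbf 1_{R_j^c\cup B}$ in (2), which gives

$$
\operatorname{av}\big(|u_w|\mathbf 1_{R_j^c\cup B}\big)\le1/H,\qquad w=(j,t). \tag{4}
$$

*A lower estimate.* Let $G$ be the block-diagonal matrix whose $j$th block has entries $\langle\bar u_{j,s},z_{j,t}\rangle$. By (F2), it is triangular. By (2) and (4), its diagonal entries are at least $1/2$. Its spectral norm is at most $2^{4\ell}T\le2^{5\ell}$. If exactly $k$ of its singular values are at least $1/4$, then

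$$
2^{-M}\le\det G\le2^{5\ell k}\,4^{-(M-k)},
$$

and so $k\ge M/(6\ell)$.

Since $G-QG$ has rank at most $16dD$, the matrix $QG$ has at least $k-16dD$ singular values of size at least $1/4$. Polar decomposition of its blocks gives a block-diagonal orthogonal matrix $O$ with

$$
\frac{M}{24\ell}-4dD\le\operatorname{tr}(O^TQG)=\frac1{m_0}\sum_r\bar f(r)^TQOz(r). \tag{5}
$$

*An upper estimate.* On a cell satisfying (3), there is a matrix $\Lambda_\chi$ of spectral norm at most $2$ such that $Qf=\Lambda_\chi f^\chi$ for all $f\in\mathcal F$. Call a row *regular* if its cell satisfies (3) and all entries of $QOz(r)$ and $\Lambda_\chi^TOz(r)$ are at most $4\sqrt d$ in absolute value. Lemmas 3.2.2 and 3.3.1 show that the fraction of irregular rows is at most $3M2^{-d}\le3\cdot2^{-10\ell}$.

Every summand in (5) is at most $2^{9\ell}M$, so the irregular rows contribute at most $3M2^{-\ell}$ to the average. On a regular row in $B$, the summand is at most $4\sqrt d\sum_w|u_w(r)|$. On a regular row outside $B$, we have $\bar f(r)=f(r)$, and the summand is

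$$
(f(r)^\chi)^T\Lambda_\chi^TOz(r)\le4\sqrt d\sum_{w=(j,t):\ r\notin R_j}|u_w(r)|.
$$

By (4), the right side of (5) is at most

$$
M\big(4\sqrt d/H+3\cdot2^{-\ell}\big)\le\frac{M}{48\ell}.
$$

It follows that $M\le192\,\ell dD\le gD/4\le KT/2$. A block closed before the algorithm stops has $T$ witnesses, which proves the last assertion. □

### 3.4 Properties of the final matrix

Call a pair $(x,s)$ *admissible* if $s\ge0$ and $\|x_j\|_1\le\sqrt{2T}\,s_j$ for all $j$. Define its residual and its violation by

$$
\varrho(x,s)=\sum_j(s_jz_{j,0}-Y_jx_j),\qquad
V(x,s)=\operatorname{av}\Big(|\varrho(x,s)|-\kappa\sqrt T\sum_js_j\mathbf 1_{R_j^c}\Big)^+ .
$$

Each block on its own can make the violation very small.

**Lemma 3.4.1.** *For each $j$ there is an admissible pair in which $s$ is the $j$th unit vector and $V(x,s)\le2^{-\ell}$.*

*Proof.* We suppress the index $j$ on the chain vectors. Let $S^t$ be the accumulated correction after $t$ advances, and put $\tilde S^t=S^t-\pi'_t$, with $\pi'_0=0$. We claim that

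$$
\nabla\Phi(S^t)^T\pi_{t+1}\le-\nabla\Phi(S^t)^T\pi'_t. \tag{6}
$$

For $t=0$, the gradient vanishes. For $t\ge1$, let $U_t$ be the space $U$ at the creation of $z_t$. Both $z_t$ and $z_t+\pi_{t+1}$ are orthogonal to $U_t$. Thus $-\pi_{t+1}\in\mathcal P_j\cap U_t^\perp$, and (6) follows from the optimality of $\pi'_t$.

The Hessian of $\Phi$ satisfies $h^T\nabla^2\Phi\,h\le\beta^2\|h\|_\infty^2$. By (6) and convexity,

$$
\Phi(\tilde S^{t+1})\le\Phi(S^t)-\nabla\Phi(S^t)^T\pi'_t+\tfrac12\beta^2H^2\le\Phi(\tilde S^t)+\tfrac12\beta^2H^2 .
$$

There are at most $T$ advances, and the last has $\pi'=0$. Since $\Phi(0)=\ln m_0$ and $\Phi(S)\ge\beta\|S\|_\infty-\ln2$, we obtain

$$
\|S_j\|_\infty\le H\sqrt{2T\ln(2m_0)}\le\kappa\sqrt T.
$$

Take $x_j=\sum_tv_t/\|v_t\|_2^2$ and set the other blocks to zero. Then $\|x_j\|_2^2\le2T/n_0$, so the pair is admissible. The chain telescopes to $Y_jx_j=z_{j,0}+S_j$, and hence $\varrho=-S_j$. Rows outside $R_j$ contribute nothing to $V$. Rows in $R_j$ contribute at most $2TH2^{-4\ell}\le2^{-\ell}$. □

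The algorithm fails to find such a pair for at least one block.

**Lemma 3.4.2.** *For some outcome of the random signs, all entries of $Y$ are at most $\kappa\sqrt T$ in absolute value, and there is an index $k$ with the following property. If the $k$th output $(x,s)$ is admissible and*

$$
\tfrac12\le s_k\le2,\qquad\sum_{j\ne k}s_j\le\frac1{\kappa^2T}, \tag{7}
$$

*then $V(x,s)\ge1/(\kappa\sqrt T)$.*

*Proof.* For each $k$, let $\zeta_k$ be the sum of $\hat z$ over all fresh vectors of block $k$.

Consider the creation of $y_{j,t}$, where $j\ne k$. By (F2), later fresh vectors do not affect $\langle\zeta_k,y_{j,t}\rangle$. This number is therefore determined before the sign of $v_{j,t}$ is drawn. A sum placed in $E$ belongs to $U_{\rm old}$ two rounds later, and a block advances at most once per round. Hence all but at most $g+2$ of the existing terms of $\zeta_k$ add up to a vector in $U_{\rm old}$. Using $y_{j,t}\perp U_{\rm old}$, $\|y_{j,t}\|_\infty\le3H$, and the orthogonality of fresh vectors, we get

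$$
|\langle\zeta_k,y_{j,t}\rangle|\le6H\sqrt{g+2}.
$$

Each entry of $Y_j$ is a martingale sum of at most $T$ terms bounded by $3H$. The inner product of $\zeta_k$ with a column of $Y_j$, for $j\ne k$, is a martingale sum of at most $T$ terms bounded by $6H\sqrt{g+2}$. There are $2^{O(\ell^2)}$ sums of the first kind and $2^{O(\ell)}$ of the second. By Azuma's inequality, with positive probability all of them are at most $\kappa\sqrt T$ in absolute value. Fix such an outcome.

Let $k$ be a block that was open when the algorithm stopped, and write $\zeta=\zeta_k$. This vector is supported on $R_k$ and satisfies $\|\zeta\|_\infty\le4T$. We estimate $\langle\zeta,\varrho\rangle$ for the $k$th output.

The closing term of $Y_k$ annihilates $x_k$. For every other term, $\langle\zeta,z_{k,t-1}-z_{k,t}\rangle=0$, so only the corrections contribute:

$$
|\langle\zeta,Y_kx_k\rangle|\le T\cdot4T\cdot2H2^{-4\ell}\cdot\|x_k\|_1\le\tfrac1{16}.
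$$

By (7), the other blocks satisfy

$$
\sum_{j\ne k}|\langle\zeta,Y_jx_j\rangle|\le\kappa\sqrt T\cdot\frac{\sqrt{2T}}{\kappa^2T}\le\tfrac1{16}.
$$

Finally, $\langle\zeta,\sum_js_jz_{j,0}\rangle=s_k$. Therefore $\langle\zeta,\varrho\rangle\ge3/8$.

By Lemma 3.2.2, $|\zeta|\le8\sqrt{dT}$ outside a fraction $2^{-d}$ of the rows. Since $\|\varrho\|_\infty\le9\kappa T$, the exceptional rows contribute at most $36\kappa T^22^{-d}\le1/8$ to $\langle\zeta,\varrho\rangle$. Consequently,

$$
\operatorname{av}(|\varrho|\mathbf 1_{R_k})\ge\frac1{32\sqrt{dT}}\ge\frac2{\kappa\sqrt T}.
$$

On $R_k$, the quantity subtracted from $|\varrho|$ in the definition of $V$ is at most $1/(\kappa\sqrt T)$, by (7). The result follows. □

### 3.5 Reformulation as a linear program

It remains to make a single parameter select the block. Put

$$
\lambda_k=1-\frac{k-1}{2K},\qquad k=1,\dots,K.
$$

**Theorem 3.5.1.** *There are absolute constants $c_1,\delta_0>0$ with the following property. Let $L\ge64$, $K\ge1$, and $0<\delta\le\min\{\delta_0,K^{-6}L^{-2}\}$. Consider either of the lists*

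- *(i) $(C,\theta)=(\lambda_kL,\infty)$ for $k=1,\dots,K$;*
- *(ii) $(C,\theta)=(L,\lambda_k^2)$ for $k=1,\dots,K$.*

*There are dimensions $n=O(KL/\delta)$ and $m=\exp(O(\log^2(L/\delta)))$, and a vector $b$, for which any deterministic algorithm that returns $\delta$-solutions for the list on every $A\in[-1,1]^{m\times n}$ makes at least*

$$
c_1\,\frac{K\,(L/\delta)^{2/3}}{\log^8(L/\delta)}
$$

*products in the worst case.*

*Proof.* Set

$$
\ell=\lceil\log_2(L/\delta)\rceil,\qquad T=\Big\lfloor\frac{(L/\delta)^{2/3}}{12\kappa^2}\Big\rfloor,\qquad\rho=\frac L{64\kappa T}.
$$

For small $\delta_0$, the integer $\ell$ is large enough, $T\ge1$, and $KT\le2^\ell$. Since $g\kappa^2=O(\ell^8)$, it suffices to rule out an algorithm that makes at most $KT/g$ products. We stop the algorithm at this limit on every sequence of answers, with an arbitrary output if necessary.

Use variables $\alpha_j,\alpha'_j\in\Re_+^{n_0}$ for $j=1,\dots,K$, and define

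$$
s_j=\lambda_j^{-2}e^T(\alpha_j+\alpha_j'),\qquad x_j=\lambda_j^{-2}\sqrt{2T}\,(\alpha_j-\alpha_j').
$$

The pair $(x,s)$ is always admissible. We choose $A$ and $b$ so that

$$
p_{\lambda L}(\alpha)=\sum_j\lambda_j^2s_j+\lambda\Big[\sum_j(2-2\lambda_j)s_j+4(1-e^Ts)^++\rho V(x,s)\Big]. \tag{8}
$$

To do so, take $m=4m_0$. Use $m_0$ identical rows for each of the first two terms in brackets. Use $2m_0$ rows for $\rho V$, by means of the identity $(|a|-o)^+=(a-o)^++(-a-o)^+$ for $o\ge0$. Multiply every row by $4/L$.

The vector $b$ does not depend on $Y$, and each product with $A$ or $A^T$ can be computed from one product with $Y$ or $Y^T$. We may thus run the adversary against the algorithm and take $Y$ and $k$ from Lemma 3.4.2. Since $\lambda_j^{-2}\le4$, the entries in the three kinds of rows are bounded by $16/L$, $64/L$ and $(16\rho/L)\cdot4\kappa T$. Hence $A\in[-1,1]^{m\times n}$.

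Let $\mu_k=2\lambda_k-\lambda_k^2\in[3/4,1]$. From (8) and the identity

$$
\lambda_j^2+\lambda_k(2-2\lambda_j)=\mu_k+(\lambda_j-\lambda_k)^2,
$$

we obtain

$$
p_{\lambda_kL}(\alpha)\ge\mu_k+\tfrac34|e^Ts-1|+\frac1{4K^2}\sum_{j\ne k}s_j+\frac\rho2V(x,s). \tag{9}
$$

Every admissible pair comes from some $\alpha\ge0$. In particular, Lemma 3.4.1 gives a point of cost $\lambda_k^2$, with $s$ the $k$th unit vector, at which $\rho V\le\delta$. We compare the $k$th output $\alpha$ with this point.

For list (i), the comparison gives

$$
p_{\lambda_kL}(\alpha)\le(1+\delta)(\mu_k+\delta)\le\mu_k+3\delta.
$$

For list (ii), it gives $p_L(\alpha)\le\lambda_k^2+2-2\lambda_k+3\delta$. Together with the budget constraint, this again yields

$$
p_{\lambda_kL}(\alpha)=(1-\lambda_k)e^T\alpha+\lambda_kp_L(\alpha)\le\mu_k+3\delta .
$$

In both cases, (9) implies

$$
|e^Ts-1|\le4\delta,\qquad\sum_{j\ne k}s_j\le12K^2\delta,\qquad V(x,s)\le\frac{384\,\kappa T\delta}L .
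$$

The hypothesis on $\delta$ gives $K^2\delta\le(\delta/L)^{2/3}$, so (7) holds. The choice of $T$ gives $384\kappa T\delta/L<1/(\kappa\sqrt T)$. This contradicts Lemma 3.4.2. □

## 4 Matching the Lower Bound

### 4.1 Reduction to the simplex

We use the change of variables of Chen and Burer (2011). Append a zero column to $A$ and consider

$$
\min_{x\in\triangle}\ F(x):=c^Tx+\operatorname{av}(Ax-\beta)^+,\qquad\|c\|_\infty\le1. \tag{SP}
$$

**Lemma 4.1.1.** *Finding a $\delta$-solution of (NS) reduces to solving $O(\log2L)$ problems (SP) to additive accuracy $\epsilon=\delta/(2L)$, with one further product for each. Their data $c,\beta$ can be chosen before any product is made.*

*Proof.* Let $p_0=\operatorname{av}(-b)^+$. If $p_0=0$, the origin is optimal. Otherwise the optimal value $p^*$ lies in $[p_0,Cp_0]$, because $C\ge1$ and each column $a_i$ satisfies $\operatorname{av}|a_i|\le1$.

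For $k=0,\dots,\lceil\log_2L\rceil$, take $\vartheta=\min\{\theta,2^kp_0\}$, $\beta=b/\vartheta$ and $c=(e,0)/C$. The point $\alpha=\vartheta(x_1,\dots,x_n)$ is feasible and has value $C\vartheta F(x)$. For some $k$ we have $p^*\le2^kp_0\le2p^*$. For this $k$, an optimal solution has cost at most $\vartheta$, and the error is at most $C\vartheta\epsilon\le\delta p^*$. Return the best candidate. □

### 4.2 Algorithm

Problem (SP) is the saddle-point problem for

$$
\Psi(x,u)=c^Tx+\langle u,Ax-\beta\rangle,\qquad x\in\triangle,\ u\in[0,1]^m.
$$

As in Karmarkar et al. (2026), we take proximal steps on a low-rank model of $A$ that improves during the run. We pay for its errors with a second-order correction of the kind used by Steinhardt and Liang (2014).

The method keeps a subspace $W$ on which $A^T$ is known. Thus $P_WA$ is known, where $P_W$ is the orthogonal projector onto $W$. Start with $x$ uniform, $u=e/2$ and $W=\{0\}$, and set $\bar\eta=\epsilon^{-1/3}$.

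**Algorithm 3** STEP

1. Add $u$ and $Ax$ to $W$.
2. For $\eta\ge0$, let $(x',u')$ be the saddle point on $\triangle\times[0,1]^m$ of
$$
\eta\big[c^Tx'+\langle u',P_WAx'-\beta\rangle\big]+\mathrm{KL}(x'\|x)-\tfrac12\|u'-u\|^2,
$$
and let $\Delta=\mathrm{KL}(x'\|x)+\frac12\|u'-u\|^2$. Take $\eta=\bar\eta$ if this gives $\Delta\le1/(128\bar\eta^2)$. Otherwise take $\eta\in(0,\bar\eta)$ giving equality, which is possible by continuity.
3. Let $W'=W+\operatorname{span}\{u',Ax'\}$. Compute
$$
\gamma_i=\|(P_{W'}-P_W)a_i\|^2,\qquad\xi_i=\langle(I-P_W)a_i,u'\rangle,\qquad\omega=(I-P_W)Ax'.
$$
4. Define $x^+\in\triangle$ by $x_i^+\propto x_i'\exp(-\eta\xi_i-\gamma_i/4)$, and let $u^+$ be the projection of $u'+\eta\omega$ onto the box. Continue with $(x^+,u^+,W')$.

Each step uses at most six products.

**Theorem 4.2.1.** *Suppose that the columns of $A$ have root mean square at most $1$, $C\in[1,L]$, and $\delta\in(0,1]$. A deterministic algorithm finds a $\delta$-solution of (NS) with $O\big((L/\delta)^{2/3}\log(2n)\log(2L)\big)$ products.*

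*Proof.* Since $u\in W$ and $u'\in W'$,

$$
|\eta\xi_i|\le\eta\sqrt{\gamma_i}\,\|u'-u\|\le\sqrt{\gamma_i}/8 .
$$

Similarly, $\omega=(P_{W'}-P_W)A(x'-x)$. The vector $h=\sqrt{x'}-\sqrt x$ satisfies $\|h\|_2^2\le\mathrm{KL}(x'\|x)\le\Delta$ and $|x_i'-x_i|\le2\sqrt{x_i'}\,|h_i|+h_i^2$. As $\gamma_i\le1$, it follows that $\|\omega\|\le2\sqrt{\Delta\,\gamma^Tx'}+\Delta$. Hence

$$
\tfrac12\eta^2\|\omega\|^2\le\tfrac1{32}\gamma^Tx'+\tfrac1{128}\Delta.
$$

Fix any feasible $(x^*,u^*)$, and put $\mathcal D(x,u)=\mathrm{KL}(x^*\|x)+\frac12\|u^*-u\|^2$. Optimality in Step 2 gives

$$
\eta\big[\Psi(x',u^*)-\Psi(x^*,u')\big]\le\mathcal D(x,u)-\mathcal D(x',u')-\Delta+\eta\xi^T(x'-x^*)+\eta\langle\omega,u^*-u'\rangle .
$$

For Step 4, use $\exp(-t)\le1-t+t^2$ on $[-1,1]$, the bound $(\eta\xi_i+\gamma_i/4)^2\le9\gamma_i/64$, and nonexpansiveness of the projection. These yield

$$
\begin{aligned}
\eta\xi^T(x'-x^*)&\le\mathrm{KL}(x^*\|x')-\mathrm{KL}(x^*\|x^+)+\tfrac14\gamma^Tx^*-\tfrac7{64}\gamma^Tx',\\
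\eta\langle\omega,u^*-u'\rangle&\le\tfrac12\|u^*-u'\|^2-\tfrac12\|u^*-u^+\|^2+\tfrac12\eta^2\|\omega\|^2 .
\end{aligned}
$$

The subspaces are nested, so each $\gamma_i$ sums to at most $1$ over the run. Adding the inequalities over all steps, we find

$$
\sum\eta\big[\Psi(x',u^*)-\Psi(x^*,u')\big]+\tfrac12\sum\Delta\le\ln(n+1)+\tfrac38=:D_0. \tag{10}
$$

If $(x^*,u^*)$ is a saddle point, every bracket is nonnegative. Thus at most $256D_0\bar\eta^2$ steps have $\eta<\bar\eta$. After $\lceil D_0/(\bar\eta\epsilon)\rceil$ steps with $\eta=\bar\eta$, inequality (10) shows that the $\eta$-weighted average of all pairs $(x',u')$ has duality gap at most $\epsilon$. The total number of steps is $O(D_0\epsilon^{-2/3})$. Apply Lemma 4.1.1. □

Running this method separately for each parameter value matches Theorem 3.5.1 up to logarithmic factors.

## 5 Speeding Up with Randomization

We now show that Theorem 3.5.1 fails for randomized algorithms. A left query can reveal one row of $A$, and a single random sample of rows can serve all $K$ problems. The idea of reusing a sample across accurately solved subproblems is due to Jin et al. (2025). We combine it with the contracting proximal method of Doikov and Nesterov (2020) and with random rounding, as in Impagliazzo et al. (2022).

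Assume that $A$ has entries in $[-1,1]$. Obtain $F_\epsilon$ from $F$ by replacing each $t^+$ with $\max_{0\le u\le1}(ut-\epsilon u^2/2)$. Then $F_\epsilon\le F\le F_\epsilon+\epsilon/2$, and $F_\epsilon$ is $2$-Lipschitz in $\|\cdot\|_1$.

Fix an integer $S\ge1$, and put $B_t=\epsilon St^2/4$ and $\tau_t=1-B_{t-1}/B_t$. Starting from uniform $x_0=v_0$, step $t$ considers

$$
\min_{v\in\triangle}\ \psi(v)+\mathrm{KL}(v\|v_{t-1}),\qquad\psi(v)=B_tF_\epsilon\big((1-\tau_t)x_{t-1}+\tau_tv\big). \tag{11}
$$

Let $v^*$ be the minimizer, and let $\mathcal E(v)$ be the objective error in (11).

The function $\psi$ is an average of convex functions $\psi_r$, one for each row. Write $D_r$ for their Bregman divergences. Since $B_t\tau_t^2/\epsilon\le S$, smoothness and optimality give

$$
\|\nabla\psi_r(v)-\nabla\psi_r(v^*)\|_\infty^2\le2S\,D_r(v,v^*),\qquad\frac1m\sum_rD_r(v,v^*)\le\mathcal E(v). \tag{12}
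$$

The next lemma analyzes a gradient-corrected sample problem (Shamir et al., 2014) by stability (Bousquet and Elisseeff, 2002).

**Lemma 5.0.1.** *Fix $y\in\triangle$ and draw $M=24S$ independent uniform rows $r_1,\dots,r_M$. The minimizer $\hat v$ over $\triangle$ of*

$$
\frac1M\sum_iD_{r_i}(v,y)+\psi(y)+\nabla\psi(y)^T(v-y)+\mathrm{KL}(v\|v_{t-1})
$$

*satisfies $\mathbb E\,\mathcal E(\hat v)\le\mathcal E(y)/2$.*

*Proof.* Let $\hat v'$ be the minimizer after $r_1$ is replaced by an independent row $r_1'$. Put

$$
Z=D_{r_1}(\hat v',y)-D_{r_1}(\hat v,y),\qquad G=\|\nabla\psi_{r_1}(\hat v')-\nabla\psi_{r_1}(y)\|_\infty,
$$

and define $Z',G'$ by exchanging the two samples. The sample objective is unbiased for (11), so exchangeability gives $\mathbb E\,\mathcal E(\hat v)\le\mathbb EZ$.

Strong convexity of the entropy and convexity of $D_r(\cdot,y)$ give

$$
M\|\hat v-\hat v'\|_1^2\le Z+Z'\le(G+G')\|\hat v-\hat v'\|_1 .
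$$

Hence $\mathbb EZ\le2\,\mathbb EG^2/M$. Since $\hat v'$ is independent of $r_1$, (12) implies $\mathbb EG^2\le4S(\mathbb E\,\mathcal E(\hat v)+\mathcal E(y))$. Substitute $M=24S$ and rearrange. □

**Theorem 5.0.1.** *Suppose that $A$ has entries in $[-1,1]$ and $\delta\in(0,1]$. For any $K$ pairs $(C,\theta)$ with $C\in[1,L]$, a randomized algorithm returns $\delta$-solutions for all of them with probability at least $2/3$, using $\tilde O\big(K+(KL/\delta)^{2/3}\big)$ products.*

*Proof.* By Lemma 4.1.1, it suffices to solve $K'=O(K\log2L)$ fixed problems (SP). Set

$$
S=\lceil(K'/\epsilon)^{2/3}\rceil,\qquad N=\Big\lceil\frac4\epsilon\sqrt{\frac{\ln(n+1)}S}\Big\rceil,\qquad\nu=\frac\epsilon{20N}.
$$

We first define an ideal run of $N$ steps. At step $t$, round the entries of $v^*$ upward to a grid of mesh $\nu/(n+1)$ with a new uniform random shift. Normalize the result to obtain $v_t\in\triangle$, and set $x_t=(1-\tau_t)x_{t-1}+\tau_tv_t$. Then $v_t\ge v^*/(1+\nu)$ and $\|v_t-v^*\|_1\le2\nu$.

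Let $x^*$ minimize $F_\epsilon$. By optimality in (11), convexity, and these rounding bounds, the quantity

$$
B_t\big(F_\epsilon(x_t)-F_\epsilon(x^*)\big)+\mathrm{KL}(x^*\|v_t)
$$

increases by at most $\nu(1+4B_t)$ at step $t$. It starts at no more than $\ln(n+1)$. Since $B_N\ge4\ln(n+1)/\epsilon\ge1$, the final error is at most $\epsilon/2$ in $F_\epsilon$, and hence at most $\epsilon$ in $F$.

The actual algorithm reads $J$ independent batches of $24S$ rows once. For each subproblem (11), it starts at $v_{t-1}$ and applies Lemma 5.0.1 with the successive batches, using two products for each gradient. It rounds the resulting point $y$ in place of $v^*$, with the same shift.

The ideal subproblems are independent of the batches. On each of them the initial error is at most $4B_N$, so strong convexity gives

$$
\mathbb E\|y-v^*\|_1\le\sqrt{8B_N2^{-J}}.
$$

The two roundings differ with probability at most $(n+1)/\nu$ times this quantity. For a suitable $J=O(\log(2nK'/\epsilon))$, a union bound shows that they agree on all $K'N$ ideal subproblems with probability at least $2/3$. On this event the actual and ideal runs coincide, by induction.

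The number of products is $24SJ+2K'NJ$, which gives the stated bound. □

## 6 Conclusion

We have determined, up to logarithmic factors, the deterministic cost of solving (NS) for $K$ values of the penalty or the budget when $L\ge64$ and $\delta\le K^{-6}L^{-2}$ is small. It is $K$ times the optimal cost of one solve. In this range, no deterministic rule for changing the parameter during a run improves substantially on restarting in the worst case. For bounded entries, a shared random sample of rows saves a factor $K^{1/3}$, up to logarithms.

These results count products. They do not bound running time or memory, and they do not conflict with the update of Chen and Burer, which keeps $\theta\ge\theta^*$. We leave open whether the lower bound extends to finer parameter grids, to polynomially many rows, or to the kernel matrices that arise in ranking and classification.
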